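# On Instability of Spurious Minimizers and True Support Identification in $L_1$ over $L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ratio $L_1/L_2$ is a widely used nonconvex surrogate for sparsity, and the splitting method ADMM$_p$ is known to identify the support of a nondegenerate limit in finitely many steps. That theory needs a large penalty, whereas the method is run with a small one, and it does not say which support is found.

In this paper, we analyze the small-penalty regime for Gaussian matrices with any common column correlation, when the dimensions grow proportionally. First, we prove a sharp stability law: the penalty imposes a hidden cardinality constraint on stable fixed points. Second, we deduce that in any prescribed ball every fixed point away from the true signal is unstable, even if it is a strict local minimizer. With a large penalty, the same problem can have exponentially many spurious attractors. Third, we show that after a small random perturbation, a sign pattern that persists must contain all significant entries of the signal. Finally, we bound the identification time from a basis pursuit start, in a region that extends strictly beyond the Donoho–Tanner transition.

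**Index Terms:** Sparse recovery, ADMM, active set, spurious local minimizers, principal angles, phase transition.

## I. Introduction

The basic task of compressive sensing is to recover a sparse $x^*\in\mathbb R^n$ from $m<n$ measurements $b=Ax^*$. The ratio $R(x)=\|x\|_1/\|x\|_2$, with $R(0)=1$, is a scale-invariant alternative to the $L_1$ norm that is reported to work well for coherent matrices [3], [4]. We consider the model

$$\min_{x\in\mathbb R^n}F(x):=\gamma R(x)+\tfrac12\|Ax-b\|_2^2. \tag{1}$$

For its constrained counterpart, conditions for local or global optimality of $x^*$ appear in [3]–[5], and existence and local rates in [6]. Global minimization is strongly NP-hard [7], so one runs a local method. A successful one is ADMM$_p$ of Tao [2], with penalty $\beta>0$:

$$\begin{aligned}x^{k+1}&\in\operatorname{Prox}_{(\gamma/\beta)R}(y^k-z^k/\beta),\\ y^{k+1}&=\arg\min_y\ \tfrac12\|Ay-b\|_2^2+\tfrac\beta2\|y-x^{k+1}-z^k/\beta\|_2^2,\\ z^{k+1}&=z^k+\beta(x^{k+1}-y^{k+1}).\end{aligned} \tag{2}$$

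### A. Motivation

Tao, Zhang and Xia [1] proved that $F$ is partly smooth and prox-regular. Following [8], they deduced that a bounded ADMM$_p$ sequence with a nondegenerate limit reaches the support of that limit in finitely many steps. Their two-phase method switches to Newton's method once the support has been constant for $T$ steps. They note that they have neither a bound on the identification time nor a guarantee for this rule.

There is a further gap. Like the general theory of nonconvex ADMM [9], [10], the analysis in [1] needs a penalty of the order of $L=\|A\|^2$, namely $\beta>2L$. Yet the first experiment in [1] takes $\beta=0.015$, for Gaussian matrices that as specified have $L\approx4\times10^5$, and it finds the *true* support. We therefore ask: "Which supports can ADMM$_p$ identify when $\beta$ is small?" and "What does an unchanged support reveal about $x^*$?"

The closest work is that of Demanet and Zhang [11], who expressed the local rate of Douglas–Rachford splitting for basis pursuit through principal angles. Our formula (9) is their computation for an added ridge term, with the sign of that term reversed. The idea that stability selects among stationary points appears in phase retrieval [12] and in learning [13]. We know of no earlier result showing that an algorithm for a nonconvex sparsity penalty destabilizes all of its spurious minimizers in a prescribed ball.

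### B. This paper

On an active manifold, the Hessian of $(\gamma/\beta)R$ is $-\tau I$ plus a matrix of rank at most two, where $\tau=\gamma\|x\|_1/(\beta\|x\|_2^3)$; compare [1], [7]. For small $\beta$, the linearized iteration is close to a collection of planar oscillators, one for each principal angle between the manifold and $\ker A$. Each is damped by the squared sine of its angle and excited by $\tau$.

A false solution needs almost $m$ nonzero entries to fit the data. Every support of that size has many small angles, so the excitation wins. The main difficulty is that the linearization is not normal, so a rank-two term could in principle move all its eigenvalues. We exclude this with logarithmic potentials.

### C. Contribution

1. **A sharp stability law.** Asymptotically, stable fixed points satisfy
$$\arcsin\sqrt{\|x\|_0/n}+\arcsin\sqrt{\tau}\le\arcsin\sqrt{m/n},$$
and this cannot be improved (Theorem 1).
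2. **Selection of the true signal.** With a small penalty, all spurious fixed points in a prescribed ball are unstable. No sparsity threshold is involved (Theorem 2). With $\beta>2L$, exponentially many can be attracting (Theorem 3).
3. **A guarantee for the switching rule.** After a small random perturbation, a sign pattern lasting $T$ steps determines $x^*$ up to an error $O(1/T)$ plus the regularization bias (Theorem 4).
4. **Identification time.** We give a convergence rate and an identification time, valid strictly beyond the $L_1$ phase transition (Theorem 5). Other algorithms are known to cross this transition [14], [15], and we borrow from [14] the idea of starting from a nearly correct $L_1$ solution.

### D. Organization

Section II fixes the setting. Section III treats stability, Section IV treats identification, and Section V concludes. Proofs are in the appendices.

## II. Preliminary

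We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the all-ones vector. A vector is *flat* if its nonzero entries have equal modulus. Fix $\alpha,\phi\in(0,1)$ and let $m=\lfloor\alpha n\rfloor$. "W.h.p." means with probability tending to one as $n\to\infty$.

As in the Gaussian experiments of [1], let
$$A=\sqrt{1-\omega}\,G+\sqrt\omega\,g_0\mathbf 1^\top,$$
where $G\in\mathbb R^{m\times n}$ and $g_0\in\mathbb R^m$ are independent and standard Gaussian. The correlation $\omega\in[0,1)$ may depend on $n$. The signal is deterministic, $b=Ax^*$, and
$$\|x^*\|=1,\qquad \|x^*\|_1\ge\phi\sqrt n .$$
The first condition is a normalization. After normalizing, the second holds w.h.p., for some $\phi$, whenever a fixed fraction of the entries is drawn from a fixed law with finite nonzero second moment. Put

$$L_0=\frac{(1-\omega)(\sqrt n-\sqrt m)^2}{4},\qquad \varepsilon=\frac\beta{L_0},\qquad t=\frac\gamma\beta,\qquad\theta=t\sqrt n. \tag{3}$$

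The pair $(\varepsilon,\theta)$ determines $(\beta,\gamma)$, and a small penalty means a small $\varepsilon$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $\omega$ or $\varepsilon$.

Let $H=A^\top A$ and $P=H(H+\beta I)^{-1}$, and let $\Pi$ be the orthogonal projector onto the row space of $A$. If the columns of $Q$ are an orthonormal basis of $g_0^\perp$, then $Q^\top A=\sqrt{1-\omega}\,G'$ with $G'$ standard Gaussian of size $(m-1)\times n$. So $\Pi$ is a rank-one enlargement of the uniformly distributed projector $\Pi'$ onto the row space of $G'$. We use four known facts.

- **(F1)** The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, are within $\sqrt d+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [16]. If $N-d\ge4$ and $u\ge1$, the smallest is below $(N-d+1)/(eu\sqrt N)$ with probability at most $u^{-(N-d)}$ [17, Prop. 10.4].
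- **(F2)** If a closed set $\Omega$ of unit vectors has Gaussian width $\mathbb E\sup_{h\in\Omega}\langle g,h\rangle\le(\sqrt\alpha-c)\sqrt n$, then w.h.p. $\ker G'$, and hence $\ker A$, misses $\Omega$ [18].
- **(F3)** If $|\Lambda|/n\to p\in(0,\alpha)$, the expected eigenvalue distribution of $\Pi'_{\Lambda\Lambda}$ converges to a law whose support has left endpoint $\sin^2(\arcsin\sqrt\alpha-\arcsin\sqrt p)$ [19], [20].
- **(F4)** A function on $SO(n)$ that is $\ell$-Lipschitz in Frobenius norm deviates from its Haar mean by more than $u$ with probability at most $2e^{-cnu^2/\ell^2}$ [21].

Since $AA^\top\succeq(1-\omega)G(I-\mathbf 1\mathbf 1^\top/n)G^\top$, the following hold w.h.p., and we assume them throughout:

$$H\succeq L_0\Pi,\qquad\|\Pi-P\|\le\varepsilon,\qquad\|G\|\le3\sqrt n,\qquad\|\Pi x^*\|\ge\tfrac34\sqrt\alpha. \tag{4}$$

In (2) we have $z^k=H(y^k-x^*)$ for $k\ge1$, and we assume this also for $k=0$. With $u^k=z^k/\beta$, $w^k=y^k+u^k$ and $q^k=y^k-u^k$, the method takes the Douglas–Rachford form

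$$\begin{aligned}u^k&=P(w^k-x^*),& q^k&=x^*+(I-2P)(w^k-x^*),\\ x^{k+1}&\in\operatorname{Prox}_{tR}(q^k),& w^{k+1}&=x^{k+1}+u^k.\end{aligned} \tag{5}$$

At a fixed point, $y=x$ and $x-q=u=H(x-x^*)/\beta$. Thus $x$ determines $w$, and we also call $x$ a fixed point. For $x\ne0$ put
$$\lambda(x)=t/\|x\|,\qquad\tau(x)=t\|x\|_1/\|x\|^3\le\theta/\|x\|^2 .$$
A stationary point is *nondegenerate* if $0\in\operatorname{ri}\partial F(x)$.

**Lemma 1.** Let $r=\|x\|>0$ and $\Lambda=\operatorname{supp}(x)$.

(i) $t\partial R(x)=\{\lambda v-\tau x:v\in\partial\|x\|_1\}$, and its elements have norm at most $\theta/r$.

(ii) The Hessian $K$ of $tR|_{\mathbb R^\Lambda}$ at $x$ satisfies $\operatorname{rank}(K+\tau I)\le2$ and $\|K\|\le2\theta/r^2$. If $x$ is flat, then $K\succeq-\tau I$. Moreover, $tR$ is $(8\theta/r^2)$-weakly convex on the ball $B(x,r/2)$.

(iii) For every $q$, all points of $\operatorname{Prox}_{tR}(q)$ are within $\sqrt{2\theta}$ of $q$.

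(iv) If $x$ is stationary and $r^2\ge25\theta$, it is a fixed point. If it is also nondegenerate, the map $w^k\mapsto w^{k+1}$ is smooth near it, with Jacobian

$$J=D(I-2P)+P,\qquad D=(I+K)^{-1}\oplus0_{\Lambda^c}. \tag{6}$$

**Definition 1.** A fixed point with Jacobian (6) is *attracting* if the spectral radius of $J$ is less than one, and *unstable* if it exceeds one. It is *stable* if it is not unstable.

**Lemma 2.** For each $\gamma$, almost surely every nonzero stationary point is nondegenerate, and its reduced Hessian $H_{\Lambda\Lambda}+\beta K$ is nonsingular unless $x=x^*$.

**Lemma 3.** Fix $p\in(0,\alpha)$ and $\tau_0\in(0,1)$. There are $\delta,C>0$ and $c_0=c_0(\alpha,\phi)\in(0,1)$ such that w.h.p. the following hold.

(i) If
$$\arcsin\sqrt p+\arcsin\sqrt{\tau_0}>\arcsin\sqrt\alpha, \tag{7}$$
then for *every* $\Lambda$ with $|\Lambda|\ge pn$, at least $\delta n$ eigenvalues of $\Pi_{\Lambda\Lambda}$ are at most $\tau_0-\delta$.

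(ii) If $\|x\|_0\le pn$, then $\|x-x^*\|\le C\|\Pi(x-x^*)\|$.

(iii) If $\|\Pi(x-x^*)\|\le c_0$, then $\|x\|_1\ge c_0\sqrt n$.

*Proof of Lemmas 1–3.* See Appendix A. ∎

## III. Stability of Fixed Points

We begin with a criterion that involves no randomness.

**Proposition 1.** For every $\delta>0$ there are $\varepsilon_0>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $\|\Pi-P\|\le\varepsilon_0$. Let $x$ be a nondegenerate stationary point with support $\Lambda$ and $\|x\|^2\ge25\theta$. If at least $\delta n$ eigenvalues of $\Pi_{\Lambda\Lambda}$ are at most $\tau(x)-\delta$, then $x$ is unstable.

*Proof.* See Appendix B. ∎

**Theorem 1 (Stability law).** Fix $p\in(0,\alpha)$ and $\tau_0\in(0,1)$.

(i) Suppose (7) holds. There is $\varepsilon_0>0$ such that w.h.p., simultaneously for all $b$, $\gamma$ and $\varepsilon\le\varepsilon_0$, every nondegenerate stationary point with $\|x\|^2\ge25\theta$, $\|x\|_0\ge pn$ and $\tau(x)\ge\tau_0$ is unstable.

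(ii) Suppose the opposite strict inequality holds. Let $x^*$ be flat with $\|x^*\|_0\le pn$ and $\tau(x^*)\le\tau_0$, and let $\theta\le1/25$ and $\varepsilon\le1/2$. Then w.h.p. $x^*$ is attracting.

*Proof.* See Appendix C. ∎

Our main result follows from this law.

**Theorem 2 (Selection of the true signal).** Fix $M\ge1$ and $\theta\in(0,\alpha/100]$. There are $\varepsilon_0,C>0$ and $p<\alpha$ such that for each $\varepsilon\le\varepsilon_0$ the following hold w.h.p.

(i) Every fixed point of ADMM$_p$ with $\|x\|\le M$ is either unstable or satisfies
$$\|x\|_0<pn\qquad\text{and}\qquad\|x-x^*\|\le C\varepsilon .$$
In the latter case, its support contains every $i$ with $|x_i^*|>C\varepsilon$.

(ii) Suppose $x^*$ is flat, $\|x^*\|_0/n\to\rho\in(0,\alpha)$, and $\theta$ and then $\varepsilon_0$ are small enough, depending also on $\rho$. Then $x^*$ is attracting, and every other fixed point with $\|x\|\le M$ is unstable.

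*Proof.* See Appendix C. ∎

**Remark 1.** Part (i) assumes no sparsity. Part (ii) holds for every $\rho<\alpha$, that is, with barely more than one measurement per nonzero entry.

The next theorem shows that this selection is caused by the algorithm and not by a benign landscape.

**Theorem 3 (Large penalty).**

(i) If $\beta>2L$, then almost surely every local minimizer $x\ne x^*$ with $\|x\|^2\ge25\theta$ is attracting.

(ii) Let $\omega=0$, let $\alpha$ be below an absolute constant, and let $x^*$ be flat with $\lfloor m/2\rfloor$ nonzero entries. If $\gamma\le c(\alpha)\sqrt n$, then w.h.p. $F$ has at least $e^m$ local minimizers with $\frac12\le\|x\|\le2$ and $\|x-x^*\|\ge\frac12$.

*Proof.* See Appendix D. ∎

**Remark 2.** Since $\gamma\le\theta\varepsilon\sqrt n$, Theorems 2(ii) and 3 apply to one and the same function $F$ when $\theta$ and $\varepsilon$ are small. Its $e^m$ spurious strict local minimizers are fixed points both for that small penalty and for $\beta>2L$. All are unstable in the first case and attracting in the second.

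## IV. Activity Identification

### A. The Switching Rule

The rule in [1] observes finitely many iterates, which need not be near a fixed point. We treat the version that compares sign patterns. Some perturbation is necessary, since an orbit started exactly at a spurious fixed point stays there.

**Theorem 4.** Fix $M\ge1$ and $\theta\in(0,\alpha/100]$. There are $C>0$ and $p<\alpha$ such that every fixed $\eta\in(0,\frac12]$ admits a window length $T_0\le C\log(1/\eta)$ for which the following holds w.h.p. over $A$.

Let $\varepsilon\le2^{-T_0}$, let $w\in\mathbb R^n$ be arbitrary, and run (5) from $w^0=w+\eta g/\sqrt n$ with $g$ standard Gaussian. With probability at least $1-e^{-n}$ over $g$, for every $T\ge T_0$: if $x^1,\dots,x^T$ have the same sign pattern and $5\sqrt\theta\le\|x^k\|\le M$ for $k\le T$, then their support has fewer than $pn$ elements and

$$\Big\|\frac1T\sum_{k=1}^Tx^k-x^*\Big\|\le C\Big(\frac1T+\varepsilon\Big).$$

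In particular, that support contains every $i$ with $|x_i^*|>C(1/T+\varepsilon)$.

*Proof.* See Appendix E. ∎

### B. Identification Time

Let $\|x^*\|_0/n\to\rho\in(0,1)$. For a standard normal $Z$, define
$$\psi(\kappa)=\inf_{a\ge0}\big\{\rho+\kappa a^2+(1-\rho)\,\mathbb E(|Z|-a)_+^2\big\}.$$
The value $\psi(\rho)$ is the Donoho–Tanner threshold: for $\omega=0$, basis pursuit succeeds w.h.p. if $\alpha>\psi(\rho)$ and fails w.h.p. if $\alpha<\psi(\rho)$ [22], [23]. Note that $\psi(\kappa)\to\rho$ as $\kappa\downarrow0$.

**Theorem 5.**

(i) Let $\alpha>\psi(\rho-\phi^2)$. There are $r_0,\theta_0>0$ and, for each fixed $\theta\le\theta_0$, constants $\varepsilon_0,c,C>0$ such that w.h.p., for $\varepsilon\le\varepsilon_0$ and $\|w^0-x^*\|\le r_0$,
$$\|x^k-x^*\|^2\le C(e^{-c\varepsilon k}+\varepsilon)\qquad(k\ge1). \tag{8}$$
If $x^*$ is flat, the term $+\,\varepsilon$ can be dropped, and $\operatorname{supp}(x^k)=\operatorname{supp}(x^*)$ for all $k\ge C\varepsilon^{-1}\log n$.

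(ii) There is $\alpha_*(\rho,\phi)<\psi(\rho)$ such that for $\alpha>\alpha_*$ these conclusions hold w.h.p. when $y^0$ is a basis pursuit solution and $z^0=0$.

*Proof.* See Appendix F. ∎

**Remark 3.** Neither boundedness nor nondegeneracy is assumed here. For a general signal with smallest nonzero modulus $x_{\min}$, take $\varepsilon\le cx_{\min}^2$. Discarding the entries of $x^k$ of modulus below $x_{\min}/2$ then gives the true support for all $k\ge C\varepsilon^{-1}\log(2/x_{\min})$.

## V. Conclusion

The penalty of ADMM$_p$ decides which local minimizers of the $L_1/L_2$ model are stable. A large penalty makes the spurious ones attracting. A small penalty destabilizes them, and a persistent sign pattern then becomes evidence for the true support.

The results concern noiseless Gaussian measurements in the proportional regime, and $\varepsilon_0$ in Proposition 1 comes from a compactness argument. Theorems 2 and 4 say nothing outside the prescribed ball. They also do not exclude persistent oscillation: convergence from a distant start is proved only under the hypotheses of Theorem 5.

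## Appendix A: Proof of Lemmas 1–3

*Lemma 1.* Put $\hat x=x/r$. The formula in (i) is the quotient rule. The bound follows from $\lambda v-\tau x=\lambda(I-\hat x\hat x^\top)v$.

For a sign vector $\sigma=a\hat x+d$ with $d\perp x$, the Hessian of $\sigma^\top x/\|x\|$ is
$$-r^{-2}\big[d\hat x^\top+\hat xd^\top+a(I-\hat x\hat x^\top)\big].$$
Its norm is at most $2\sqrt n/r^2$. Taking $\sigma=\operatorname{sign}(x)$, for which $d=0$ when $x$ is flat, gives the claims on $K$. Weak convexity follows because $R$ is the maximum of these functions over $\sigma\in\{\pm1\}^n$.

A proximal point $x'$ of $q$ satisfies $\frac12\|x'-q\|^2\le tR(q)\le\theta$, which is (iii).

For (iv), let $\bar q=x-H(x-x^*)/\beta$. By (i), $\|\bar q-x\|\le r/25$. By (iii), for $q$ near $\bar q$ all proximal points lie in the interior of $B(x,r/2)$, where the proximal objective is strongly convex. So any critical point in that ball is the unique proximal point. For $q=\bar q$, this point is $x$. Under nondegeneracy, the implicit function theorem continues it smoothly with the same support and with derivative $D$. ∎

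*Lemma 2.* Fix a support $\Lambda$, a set $\Lambda'$ equal to $\Lambda$ or to $\Lambda\cup\{j\}$ with $j\notin\Lambda$, and signs $\sigma$ on $\Lambda'$. For $x$ with support $\Lambda$ and these signs, let $h=x-x^*$ and
$$\Psi(A,x)=\big[A^\top Ah+\beta(\lambda(x)\sigma-\tau(x)x)\big]_{\Lambda'}.$$
The adjoint of its derivative in $A$ is $v\mapsto(Ah)v^\top+(Av)h^\top$. Where $Ah\ne0$, this map is injective: a nonzero vector in its kernel would be a multiple $ah$, whose image is $2a(Ah)h^\top\ne0$.

By parametric transversality, for almost every $A$, zero is a regular value of $\Psi(A,\cdot)$ on $\{Ah\ne0\}$. For $\Lambda'=\Lambda$, this is nonsingularity of the Hessian. For $\Lambda'\neq\Lambda$, it means that there are no zeros, which is nondegeneracy.

A nonzero stationary point with $Ah=0$ is flat and nondegenerate. Flat vectors lie on finitely many lines, and $A$ is almost surely injective on the span of each such line and $x^*$. Hence $x=x^*$. ∎

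*Lemma 3.* (i) By (7), we can choose $\tau_1$ strictly between the endpoint in (F3) and $\tau_0$. Fix $\Lambda$ of size $\lceil pn\rceil$ and let $f=\operatorname{tr}(\tau_1I-\Pi'_{\Lambda\Lambda})_+$. By (F3), $\mathbb Ef\ge2cn$ for large $n$.

Write $\Pi'=U(I_{m-1}\oplus0)U^\top$ with $U$ Haar distributed. By the Hoffman–Wielandt inequality, $f$ is $2\sqrt n$-Lipschitz in $U$. Hence $f\ge cn$ except with probability $2e^{-c'n^2}$, and a union bound covers all $\Lambda$ of this size. So each $\Pi'_{\Lambda\Lambda}$ has at least $cn$ eigenvalues below $\tau_1$. By interlacing, passing to $\Pi$ loses at most one of them, and enlarging $\Lambda$ loses none.

(ii) The vector $x-x^*$ lies in one of at most $2^n$ fixed subspaces of dimension at most $pn+1$. Apply the second part of (F1) to $G'$ on each, with a large constant $u$. W.h.p., $\|G'h\|\ge c\sqrt n\|h\|$ on all of them. Finally, $\|G'h\|\le3\sqrt n\|\Pi h\|$.

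(iii) Keeping the $\lfloor\alpha n/2\rfloor$ largest entries of $x$ changes it by at most $\|x\|_1/\sqrt{\alpha n/2}$. So (ii) with $p=\alpha/2$ gives
$$\phi\le\frac{\|x\|_1}{\sqrt n}+\|x-x^*\|\le C\Big(\frac{\|x\|_1}{\sqrt n}+\|\Pi(x-x^*)\|\Big).$$
Take $c_0=\phi/(2C)$, with $C\ge1$. ∎

## Appendix B: Proof of Proposition 1

*Step 1: the model operator.* Let $E$ be the coordinate projector onto $\mathbb R^\Lambda$. For $\tau\in[0,1/25]$, define
$$D_0=\frac{E}{1-\tau},\qquad J_0(\tau)=D_0(I-2\Pi)+\Pi,\qquad W_0=2J_0-I=(2D_0-I)(I-2\Pi).$$
By Jordan's lemma on two projectors, $\mathbb R^n$ is an orthogonal sum of lines and planes invariant under $E$ and $\Pi$. Each eigenvalue $\kappa$ of $\Pi_{\Lambda\Lambda}$, counted with multiplicity, has its own block. For $0<\kappa<1$, the block is a plane on which $E=\operatorname{diag}(1,0)$ and $\Pi=vv^\top$ with $v=(\sqrt\kappa,\sqrt{1-\kappa})^\top$. A direct computation gives

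$$\det\big(J_0(\tau)|_{\text{block}}\big)=\frac{1-\kappa}{1-\tau}. \tag{9}$$

The same formula holds on the one-dimensional blocks with $\kappa=0$.

Put $\chi=(1+\tau)/(1-\tau)$. On each plane, $W_0$ is real, with determinant $\chi$ and singular values $1$ and $\chi$. On each line it equals $\pm1$ or $\pm\chi$. Its spectrum therefore lies in
$$\Gamma_\tau=\{\zeta\in\mathbb C:|\zeta|^2=\chi\}\cup\{\zeta\in\mathbb R:1\le|\zeta|\le\chi\}.$$
An invertible $2\times2$ matrix satisfies $\|B^{-1}\|=\|B\|/|\det B|$. Hence $\|(\zeta-W_0)^{-1}\|$ is bounded in terms of $|\zeta|$ and $\operatorname{dist}(\zeta,\Gamma_\tau)$ alone.

*Step 2: passing to a limit.* Suppose the proposition fails. Then there are counterexamples with $n\to\infty$, $\|\Pi-P\|\to0$ and $\tau(x)\to\bar\tau\in[\delta,1/25]$. Put
$$W=2J-I=(2D-I)(I-2P).$$
Since $\|K\|\le2/25$, the matrices $W^{\pm1}$ and $W_0^{\pm1}$ eventually have norm at most $2$. The matrix $D-D_0$ is bounded and has rank at most two. So the trace norm satisfies
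$$\|W-W_0\|_*\le C(1+n\|\Pi-P\|)=o(n).$$

Along a subsequence, the eigenvalue distributions of $W$ and $W_0$ converge weakly to measures $\mu$ and $\mu_0$. As is usual for non-normal matrices [24], we compare their logarithmic potentials $U$ and $U_0$. These are the limits of
$$U_n(\zeta)=\tfrac1n\log|\det(\zeta-W)|,\qquad U_{0,n}(\zeta)=\tfrac1n\log|\det(\zeta-W_0)|$$
in $L^1_{\rm loc}(\mathbb C)$, and almost everywhere along a further subsequence.

*Step 3: the limits agree.* For $\zeta\notin\Gamma_{\bar\tau}$, the inequality $\log|\det(I+X)|\le\|X\|_*$ gives
$$U_n(\zeta)-U_{0,n}(\zeta)\le\tfrac1n\|(\zeta-W_0)^{-1}\|\,\|W-W_0\|_*\to0 .$$
Thus $U\le U_0$ almost everywhere. For $|\zeta|<1/4$ and for $|\zeta|>4$, the resolvent of $W$ is bounded too. Exchanging $W$ and $W_0$ gives $U=U_0$ there.

The measure $\mu_0$ is supported on $\Gamma_{\bar\tau}$. Off this set, $U-U_0$ is therefore subharmonic, and it is nonpositive everywhere by the sub-mean inequality. The complement of $\Gamma_{\bar\tau}$ has exactly two components, one containing $0$ and one unbounded, and $U-U_0$ vanishes somewhere in each. By the maximum principle, $U=U_0$ off the null set $\Gamma_{\bar\tau}$. Taking distributional Laplacians yields $\mu=\mu_0$.

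*Step 4: contradiction.* By (9), at least $\delta n$ blocks of $J_0$ have determinant at least $1+\delta$. Each has an eigenvalue of modulus at least $\sqrt{1+\delta}$. So $\mu_0$ gives mass at least $\delta$ to the closed set $\{|1+\zeta|\ge2\sqrt{1+\delta}\}$. But $J$ has spectral radius at most one, so $\mu$ is supported in $\{|1+\zeta|\le2\}$. ∎

## Appendix C: Proof of Theorems 1 and 2

*Theorem 1.* Part (i) is Proposition 1 combined with Lemma 3(i).

For (ii), choose an angle $\vartheta$ with
$$\arcsin\sqrt{\tau_0}<\vartheta<\arcsin\sqrt\alpha-\arcsin\sqrt p .$$
Let $\Lambda'\supseteq\Lambda=\operatorname{supp}(x^*)$ have size $\lfloor pn\rfloor$. A Gaussian vector makes an angle $\pi/2-\arcsin\sqrt p+o(1)$ with $\mathbb R^{\Lambda'}$ in probability. So the unit vectors within angle $\vartheta$ of $\mathbb R^{\Lambda'}$ have width $\sqrt n\,(\sin(\arcsin\sqrt p+\vartheta)+o(1))$. By (F2), $\ker A$ misses them, and hence $\Pi_{\Lambda\Lambda}\succeq\sin^2\vartheta\,I\succ\tau_0I$.

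The flat vector $x^*$ is stationary and nondegenerate. Suppose $Jw=\zeta w$ with $w\neq0$ and $|\zeta|\ge1$. Then $h=(\zeta-P)w=D(I-2P)w$ is nonzero and supported on $\Lambda$. Normalize it, and put $\kappa=\|\Pi h\|^2$ and $k=\langle h,Kh\rangle$. By Lemma 1(ii), $k\ge-\tau(x^*)>-\kappa$. Pairing the equation $(I+K)h_\Lambda=[(I-2P)(\zeta-P)^{-1}h]_\Lambda$ with $h$ gives
$$1+k=\frac{1-\kappa}\zeta-\sum_i\frac{a_i}{\zeta-\pi_i}.$$
Here $\pi_i\in[\frac12,1)$ are the nonzero eigenvalues of $P$, and $a_i\ge0$ with $\sum a_i\le1$.

For real $\zeta\ge1$, the right side is at most $1-\kappa$. For real $\zeta\le-1$, it is at most $2/3$. Both bounds are less than $1+k$. For nonreal $\zeta$, the imaginary part gives $\sum a_i/|\zeta-\pi_i|^2=(1-\kappa)/|\zeta|^2$. The real part then reads
$$1+k=\sum_i\frac{a_i\pi_i}{|\zeta-\pi_i|^2}\le\frac{1-\kappa}{|\zeta|^2}\le1-\kappa,$$
again a contradiction. ∎

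*Theorem 2.* (i) At a fixed point, Lemma 1(iii) gives $\|H(x-x^*)\|/\beta=\|x-q\|\le1$. Hence $\|\Pi(x-x^*)\|\le\varepsilon$. For small $\varepsilon$, (4) gives $\|x\|\ge\sqrt\alpha/2\ge5\sqrt\theta$. So $x$ is a nonzero stationary point, and it is nondegenerate by Lemma 2. By Lemma 3(iii),
$$\tau(x)\ge\tau_0:=c_0\theta/M^3 .$$
Choose $p<\alpha$ satisfying (7). If $x$ is stable, Theorem 1(i) gives $\|x\|_0<pn$. Lemma 3(ii) then gives $\|x-x^*\|\le C\varepsilon$.

(ii) Since $\tau(x^*)\le\theta$, Theorem 1(ii) shows that $x^*$ is attracting for small $\theta$. Theorem 5(i), whose proof does not use Theorem 2, applies with $\phi$ close to $\sqrt\rho$. A stable fixed point in the ball has $\|w-x^*\|\le C\varepsilon+\sqrt{2\theta}\le r_0$. Its constant orbit therefore converges to $x^*$, so $x=x^*$. ∎

## Appendix D: Proof of Theorem 3

(i) The matrices $N=I-2P$ and $X=I-H/\beta$ are positive definite, and $X^{-1}=N^{-1}(I-P)$. By Lemma 2, $x$ is nondegenerate and $I+K\succ X_{\Lambda\Lambda}$. Hence, for some $a<1$,
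$$D\preceq a\big[(X_{\Lambda\Lambda})^{-1}\oplus0\big]\preceq aX^{-1}.$$
So $J$ is similar to $N^{1/2}DN^{1/2}+P$, whose eigenvalues lie in $[0,1)$.

(ii) The counting below is a planting argument in the sense of [25]. Let $\alpha\le1/4$, $s=\lfloor m/2\rfloor$ and $\ell=\log(1/\alpha)$. Let $\mathcal Z$ be the set of flat unit vectors with $s$ nonzero entries. Call $z\in\mathcal Z$ with support $\Lambda$ *good* if $\|Az\|\le2\sqrt m$ and

$$\|h\|\le C_0\big(\|Ah\|/\sqrt m+\sqrt{\ell/m}\,\|h_{\Lambda^c}\|_1\big)\quad\text{for all }h. \tag{10}$$

*Step 1: $x^*$ is good w.h.p., for an absolute $C_0\ge1$.* Take $k=\lfloor cm/\ell\rfloor$, with $c$ a small absolute constant, so that $\binom nk\le e^{m/400}$ and $s+k\le0.6m$. By (F1), w.h.p. all matrices $A_{\Lambda\cup I}$ with $|I|\le k$ have singular values in $[\sqrt m/10,2\sqrt m]$.

Split $\Lambda^c$ into blocks $I_1,I_2,\dots$ of size $k$, in decreasing order of $|h_i|$. Then $\Sigma:=\sum_{j\ge2}\|h_{I_j}\|\le\|h_{\Lambda^c}\|_1/\sqrt k$, and
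$$\|h\|\le\|h_{\Lambda\cup I_1}\|+\Sigma\le10\|Ah\|/\sqrt m+21\Sigma .$$

*Step 2: good points that nearly fit the data give local minimizers.* Put $\eta=1/(8C_0\sqrt\ell)$ and $\delta=\eta^2/24$. Let $z$ be good with $\|Az-b\|\le\delta\sqrt m$. Since $L_0\ge n/16$, the nearest solution $z'$ of $Az'=b$ satisfies $\|z'-z\|\le4\delta\sqrt{m/n}\le2\delta<\eta$. Thus
$$R(z')\le\frac{\sqrt s+4\delta\sqrt m}{1-2\delta}\le\sqrt s+\tfrac12\eta^2\sqrt m .$$

Let $\|h\|=\eta$. If $\|Ah\|>2\delta\sqrt m$, then $F(z+h)\ge\delta^2m/2>\gamma\sqrt n\ge F(z')$ for small $c(\alpha)$. Otherwise (10) gives $\|h_{\Lambda^c}\|_1\ge\sqrt{m/\ell}\,\eta/(2C_0)=4\eta^2\sqrt m$, and
$$R(z+h)\ge\frac{\sqrt s\,\langle z,z+h\rangle+\|h_{\Lambda^c}\|_1}{\|z+h\|}\ge\sqrt s(1-\eta^2)+2\eta^2\sqrt m>R(z').$$
In both cases $F(z+h)>F(z')$. So $F$ has a local minimizer within distance $\eta\le1/8$ of $z$.

*Step 3: counting.* Partition the ball of radius $2\sqrt m$ in $\mathbb R^m$ into $N_1\le(C\ell)^m$ cells of diameter at most $\delta\sqrt m$. Assign each good $z$ to the cell containing $Az$. Call $z$ *lonely* if it is good and its cell has fewer than $e^{-m}|\mathcal Z|/N_1$ good points. For every $A$, at most $e^{-m}|\mathcal Z|$ points are lonely. Signed permutations act transitively on $\mathcal Z$ and preserve the law of $A$. Hence $x^*$ is lonely with probability at most $e^{-m}$.

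Two points of $\mathcal Z$ at distance less than one share more than $s/2$ support positions. So at most $2^s\alpha^{s/2}|\mathcal Z|$ points are that close to a given one. Greedy selection in the cell of $x^*$, starting from $x^*$, w.h.p. yields at least
$$\frac{e^{-m}}{(C\ell)^m\,2^s\alpha^{s/2}}\ge e^m+1$$
good points at mutual distance at least one, provided $\alpha$ is small. Apply Step 2 to each of them other than $x^*$. ∎

## Appendix E: Proof of Theorem 4

Put $\tau_0=c_0\theta/M^3$, choose $p<\alpha$ satisfying (7), and take $\delta$ from Lemma 3(i). The constants $C$ below do not depend on $T_0$ or $\eta$. Consider an orbit satisfying the hypotheses, with sign pattern $\sigma$ and support $\Lambda$.

*Step 1: averages nearly fit the data.* By Lemma 1(iii), $\|q^k\|\le M+1$ for $k<T$. By (5), $\|w^k\|\le C$ for $k\le T$. Also
$$\Pi(x^{k+1}-x^*)=\Pi(w^{k+1}-w^k)+(\Pi-P)(w^k-x^*).$$
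Hence the average $\bar x^j$ of $x^1,\dots,x^j$ satisfies $\|\Pi(\bar x^j-x^*)\|\le C(1/j+\varepsilon)$ for $j\le T$. If $|\Lambda|<pn$, Lemma 3(ii) finishes the proof. It remains to show that such an orbit with $|\Lambda|\ge pn$ occurs with probability at most $e^{-n}$.

For large $T_0$, Lemma 3(iii) applies to $\bar x^{T_0}$. Since the signs are constant, $\|\bar x^{T_0}\|_1$ is the average of the $\|x^k\|_1$. Thus

$$\frac1{T_0}\sum_{k=1}^{T_0}\tau(x^k)\ge\tau_0. \tag{11}$$

*Step 2: reduction to finitely many affine maps.* By Lemma 1(i),
$$x^{k+1}=\frac{Eq^k-\lambda(x^{k+1})\sigma}{1-\tau(x^{k+1})}.$$
Round each $\tau(x^k)\in[0,1/25]$ and each $\sqrt n\lambda(x^k)\in[0,1]$ upward to uniform grids of mesh at most $2^{-T_0}$ on these intervals. Write $\tau_k$ for the rounded values of $\tau$, and replace $P$ by $\Pi$. This changes each step of (5) by at most $C2^{-T_0}$. Since $\|J_0\|\le2$,
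$$\|w^{T_0}-(Bw^0+d)\|\le C,\qquad B=J_0(\tau_{T_0})\cdots J_0(\tau_1).$$
Given $A$, the pair $(B,d)$ depends only on $\sigma$ and the grid values. It ranges over a list of at most $3^nC^{T_0^2}$ pairs that does not depend on $g$. For one of these pairs, $\|Bw^0+d\|\le C$.

*Step 3: expansion.* The blocks of Appendix B do not depend on $\tau$. By (9), (11) and the AM–GM inequality, at least $\delta n$ blocks of $B$ have determinant at least
$$\frac{(1-\tau_0+\delta)^{T_0}}{\prod_k(1-\tau_k)}\ge(1+\delta)^{T_0}.$$
So $B$ has at least $\delta n$ singular values no smaller than $a=(1+\delta)^{T_0/2}$.

For a fixed pair of this kind, $\|Bw^0+d\|\le C$ confines a $\lceil\delta n\rceil$-dimensional projection of $g$ to a fixed ball of radius $C\sqrt n/(\eta a)$. Bounding the Gaussian density by its maximum, this has probability at most $(C/(\eta a))^{\delta n}$. A suitable $T_0\le C\log(1/\eta)$ makes it at most $e^{-3n}$. A union bound over the list gives $e^{-n}$ for large $n$. ∎

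## Appendix F: Proof of Theorem 5

Let $S=\operatorname{supp}(x^*)$, $s=|S|$, $\sigma=\operatorname{sign}(x^*)$ and $d=\sigma-\|x^*\|_1x^*$. Then $\|d\|^2=s-\|x^*\|_1^2\le s-\phi^2n$. The directional derivative of $R$ at $x^*$ is
$$\Delta(h)=\langle d,h\rangle+\|h_{S^c}\|_1,$$
which is $\sqrt n$-Lipschitz by Lemma 1(i).

*Step 1: sharpness.* Let $h$ be a unit vector with $\Delta(h)\le\mu\sqrt n$. For $a>0$ and $v\in\partial R(x^*)$, we have $\langle g,h\rangle\le\|g-av\|+a\mu\sqrt n$. Off $S$, take $v_j$ to be $g_j/a$ clipped to $[-1,1]$. Then
$$\mathbb E\|g-av\|^2=s+a^2\|d\|^2+(n-s)\,\mathbb E(|Z|-a)_+^2 .$$
Since $\alpha>\psi(\rho-\phi^2)$, (F2) gives $\mu\in(0,1)$ such that w.h.p. $\Delta(h)\ge\mu\sqrt n\|h\|$ on $\ker A$. Apply this to $h-\Pi h$, and use the $8\theta$-weak convexity of $tR$ on $B(x^*,\frac12)$. We get

$$tR(x^*+h)-tR(x^*)\ge\theta\big(\tfrac\mu2\|h\|-2\|\Pi h\|\big)\qquad(\|h\|\le\mu/8). \tag{12}$$

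*Step 2: a reference point.* By (4) and (12), on this ball
$$\frac{F(x^*+h)-F(x^*)}{\beta}\ge\frac{\theta\mu}2\|h\|-2\theta\|\Pi h\|+\frac{\|\Pi h\|^2}{2\varepsilon}\ge\frac{\theta\mu}2\|h\|-2\theta^2\varepsilon .$$
A minimizer $\bar x$ of $F$ over the ball therefore has $\nu:=\|\bar x-x^*\|\le4\theta\varepsilon/\mu$. For small $\varepsilon$, we have $\nu\le r_1:=\mu/32$, so $\bar x$ is stationary. If $x^*$ is flat, take $\bar x=x^*$ and $\nu=0$ instead.

Put $\bar\xi=-H(\bar x-x^*)/\beta\in t\partial R(\bar x)$. This vector lies in the row space and has norm at most $2\theta$. The corresponding fixed point has $\bar y=\bar x$, $\bar u=-\bar\xi$ and $\bar w=\bar x-\bar\xi$.

Consider one step $w\mapsto w^+$ of (5), with variables $y,u,q,x$ and $\xi=q-x$. Tildes denote differences from the reference values. Assume $\|\tilde w\|\le r_1/2$. For small $\theta_0$,
$$\|\tilde x\|\le\|x-q\|+\|\tilde q\|+\|\bar\xi\|\le\sqrt{2\theta}+\|\tilde w\|+2\theta\le r_1 .$$

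*Step 3: restricted monotonicity.* By weak convexity, $\langle\xi,\tilde x\rangle\ge tR(x)-tR(\bar x)-4\theta\|\tilde x\|^2$. Also $tR(\bar x)\le tR(x^*)+2\theta\nu$ and $\langle\bar\xi,\tilde x\rangle\le2\theta\|\Pi\tilde x\|$. Together with (12), these give
$$\langle\tilde\xi,\tilde x\rangle\ge\theta\big(\tfrac{3\mu}8\|\tilde x\|-5\|\Pi\tilde x\|-5\nu\big).$$
If $\|\Pi\tilde x\|+\nu\le\mu\|\tilde x\|/20$, the right side is at least $\theta\|\tilde x\|^2$. Otherwise we use $\langle\tilde\xi,\tilde x\rangle\ge-8\theta\|\tilde x\|^2$. In both cases, with $C_1=18(20/\mu)^2$,

$$\langle\tilde\xi,\tilde x\rangle\ge\theta\|\tilde x\|^2-C_1\theta\big(\|\Pi\tilde x\|^2+\nu^2\big). \tag{13}$$

*Step 4: decrease.* We have $\tilde w=\tilde y+\tilde u$, $\tilde w^+=\tilde x+\tilde u$, $y-x=\tilde\xi+\tilde u$ and $\tilde u=H\tilde y/\beta$. Expanding the squares gives
$$\|\tilde w\|^2-\|\tilde w^+\|^2=\|y-x\|^2+2\|A\tilde y\|^2/\beta+2\langle\tilde\xi,\tilde x\rangle .$$
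Moreover, $\|\Pi\tilde x\|^2\le2\|y-x\|^2+2\varepsilon\|A\tilde y\|^2/\beta$. For $\theta\le1/(8C_1)$ and $\varepsilon\le1$, (13) yields

$$\|\tilde w\|^2-\|\tilde w^+\|^2\ge\mathcal E-\nu^2,\qquad\mathcal E:=\tfrac12\|y-x\|^2+\|A\tilde y\|^2/\beta+2\theta\|\tilde x\|^2. \tag{14}$$

*Step 5: control of the multiplier, uniformly in $\omega$.* By the form of $A$, we have $\tilde u=f+a\mathbf 1$ for a scalar $a$, where $f=\sqrt{1-\omega}\,G^\top A\tilde y/\beta$. By (3) and (4), $\|f\|^2\le C\|A\tilde y\|^2/(\varepsilon\beta)$.

The set $I=\{i:|x_i^*|\ge\phi/(2\sqrt n)\}$ has at least $\phi^2n/4$ elements, by Cauchy–Schwarz. Write $\xi=\lambda v-\tau x$. For $i\in I$, $v_i\ne\sigma_i$ forces $|x_i-x_i^*|\ge\phi/(2\sqrt n)$. Hence $\|(v-\sigma)_I\|\le4\sqrt n\|x-x^*\|/\phi$. The functions $\sqrt n\lambda$ and $\tau$ are $C$-Lipschitz on $B(x^*,\frac12)$. It follows that $\|(\xi-td)_I\|\le C\|x-x^*\|$, and likewise $\|(\bar\xi-td)_I\|\le C\nu$. Therefore
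$$|a|\sqrt{|I|}\le\|\tilde u_I\|+\|f\|\le\|y-x\|+C(\|\tilde x\|+\nu)+\|f\| .$$
Since $\tilde w=\tilde x+(y-x)+\tilde u$, we obtain $\varepsilon\|\tilde w\|^2\le C(\mathcal E+\nu^2)$. With (14),
$$\|\tilde w^+\|^2\le(1-c\varepsilon)\|\tilde w\|^2+C\nu^2 .$$

*Step 6: proof of (i).* Take $r_0=r_1/4$. For small $\theta_0$ and $\varepsilon_0$, the bound $\|\tilde w\|\le r_1/2$ holds initially. It is preserved because $\nu\le C\varepsilon$. Thus $\|\tilde w^k\|^2\le e^{-c\varepsilon k}+C\nu^2/\varepsilon$. As $\tilde x^{k+1}=\tilde w^{k+1}-P\tilde w^k$, this proves (8), without the term $+\,\varepsilon$ when $\nu=0$.

In the flat case, after $C\varepsilon^{-1}\log n$ steps we have $\|q^k-x^*\|<t/2$ and $\|x^{k+1}-x^*\|<1/\sqrt s$. The second bound makes $x^{k+1}$ nonzero on $S$. The first makes it zero off $S$, because a nonzero entry satisfies $|q_j|=(1-\tau)|x_j|+\lambda\ge t/2$.

*Step 7: proof of (ii).* The function minimized in $\psi(\rho)$ equals one at $a=0$ and has negative slope there. So $\psi(\rho)<1$, and the infimum is attained at some $a>0$. Consequently $\psi(\rho-\phi^2)\le\psi(\rho)-a^2\phi^2$. Fix $\alpha'$ strictly between $\psi(\rho-\phi^2)$ and $\psi(\rho)$. The constants $\mu$ and $r_0$ obtained for $\alpha'$ serve for all $\alpha\ge\alpha'$.

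If a basis pursuit solution is farther than $r_0$ from $x^*$, then by convexity $\ker A$ meets
$$\Omega=\{h:\|h\|=1,\ \|x^*+r_0h\|_1\le\|x^*\|_1\}.$$
For $h\in\Omega$ and any $v\in[-1,1]^n$,
$$\langle g,h\rangle\le\|g-av\|+\frac a{r_0}\big(\|x^*\|_1-\langle v,x^*\rangle\big).$$
Start from $v_S=\sigma_S$, with the clipped choice of Step 1 off $S$. Then $\mathbb E\|g-av\|^2=X_n$, where $X_n=(\psi(\rho)+o(1))n\le n$.

Now put $N=1+4/(r_0\sqrt\rho)$ and reverse the sign of $v_i$ on
$$\mathcal B=\{i\in S:|x_i^*|\le2/\sqrt s,\ \sigma_ig_i\le-N\}.$$
At least $3s/4$ indices of $S$ meet the first condition, so $\mathbb E|\mathcal B|\ge cn$. Each reversal lowers $\|g-av\|^2$ by at least $4aN$ and lowers $\langle v,x^*\rangle$ by at most $4/\sqrt s$. By Jensen's inequality, the width of $\Omega$ is at most
$$\sqrt{X_n}-a\,\mathbb E|\mathcal B|\Big(\frac{2N}{\sqrt n}-\frac4{r_0\sqrt s}\Big)\le\big(\sqrt{\psi(\rho)}-c'\big)\sqrt n$$
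for large $n$, where $c'\in(0,\sqrt{\psi(\rho)})$ depends only on $\rho$ and $\phi$. Put $\alpha_*=\max\{\alpha',(\sqrt{\psi(\rho)}-c')^2\}$. For $\alpha>\alpha_*$, (F2) shows that w.h.p. $\|w^0-x^*\|=\|y^0-x^*\|\le r_0$, and (i) applies. ∎
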